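# A SQUARE-ROOT LAW FOR ON-POLICY PRUNING OF AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pruned reasoning model conditions on its own outputs, so recent methods calibrate it on its own rollouts. How much this can achieve, and how many weights a long generation requires, has not been known. We determine both in the worst case. Consider a prunable layer with total saliency $B$, a budget of $K$ weights and a horizon of $H$ tokens, and let $\varepsilon=B^2/K$. On any fixed distribution of prefixes, a per-token KL divergence of $O(\varepsilon)$ is achievable. We prove that on the sparse model's own rollouts the optimum is $\Theta(\varepsilon+H\varepsilon^2)$, until it saturates at a constant. Hence $\Theta(B^2\sqrt H)$ weights are necessary and sufficient. A simple on-policy procedure attains this rate with polynomially many rollouts, whereas calibration on polynomially many dense-model traces needs $\widetilde\Theta(B^2H)$ weights. The square-root lower bound survives arbitrary retraining downstream of the pruned layer, and the upper bound extends to deep networks pruned in every layer. The proofs treat the mask as a dataset and the rollout as an adaptive analyst that overfits it.

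## 1 INTRODUCTION

Pruning methods usually select weights by matching a dense model on fixed calibration text (Frantar & Alistarh, 2023). For reasoning models, this text is often generated by the dense model itself (Lucas et al., 2026). At deployment, however, the sparse model reads thousands of its own tokens. SCOUT (Anonymous, 2026) therefore poses pruning as minimizing the per-token KL divergence on the *sparse* model's rollouts, and reports large gains at high sparsity.

The value of this optimization problem is not understood. SCOUT's analysis bounds the gradient of a surrogate whose prefix distribution is frozen. It does not say whether any sparse model has small loss on its own rollouts, or whether on-policy data are needed to find one. The standard way to transfer a guarantee between prefix distributions is to make the per-token KL $O(1/H)$, so that entire rollouts are close in law (Anonymous, 2026, Proposition E.1). Combined with classical sparsification, this costs a number of weights linear in $H$.

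We show that the correct dependence is $\sqrt H$. Sampled tokens reveal which weights were kept, and later activations can align with the pruning error. No choice of mask prevents this. But each token reveals very little about any single weight, so the alignment develops slowly. Table 1 gives the resulting budgets.

**Table 1:** Worst-case number of weights needed for a small constant per-token loss (the capped loss of Section 3.1).

| Evaluated on | Available to the pruner | Weights |
|---|---|---|
| Fixed prefixes | Everything | $\Theta(B^2)$ |
| Own rollouts | Everything | $\Theta(B^2\sqrt H)$ |
| Own rollouts | Polynomially many on-policy rollouts | $\Theta(B^2\sqrt H)$ |
| Own rollouts | Polynomially many dense traces | $\widetilde\Theta(B^2H)$ |

Up to a logarithm, on-policy calibration thus squares the usable horizon, from $1/\varepsilon$ to $1/\varepsilon^2$, and no method can go further. Our construction also addresses SCOUT's closing question of whether longer generations are inherent to pruning. For some dense models, they are.

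## 2 RELATED WORK

**Pruning guarantees.** The $B^2/K$ rate on a fixed distribution comes from Maurey's sampling argument (Pisier, 1981). Baykal et al. (2019) prune by sampling weights according to their largest relative contribution on calibration inputs, and our procedure is an on-policy relative of theirs. In these results, the input distribution does not depend on the pruned model.

**Imitation and on-policy distillation.** Ross & Bagnell (2010) control compounding errors with one policy per time step, or with a larger mixture. DAgger (Ross et al., 2011) reduces the problem to no-regret learning. For general nonconvex classes, Li & Zhang (2022) show that proper learners can suffer linear regret, and they turn to mixtures. Other work studies sample complexity and approximation factors (Foster et al., 2024; Rohatgi et al., 2025; Sriraman et al., 2026). We study the *size* of the deployed model, a constraint that remains with unlimited data and computation.

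**Adaptive data analysis.** A sample of size $K$ supports about $K^2$ adaptively chosen queries (Dwork et al., 2015; Bassily et al., 2016), and no more in the worst case (Hardt & Ullman, 2014; Steinke & Ullman, 2015). We borrow three tools from this literature:

- the information bounds of Russo & Zou (2016) and Feldman & Steinke (2018);
- the majority attack of Dwork et al. (2015) and Blum & Hardt (2015);
- the interactive fingerprinting argument of Steinke & Ullman (2015).

It is also known that sampling from averaged logits protects privacy (Amin et al., 2024). Our contribution is to show that these mechanisms determine the optimum of on-policy pruning. This requires building the attack into one fixed dense model that defeats every reweighting. It also requires handling activations whose ranges are discovered only during generation.

## 3 METHOD

We state the problem (Section 3.1) and then describe a procedure that alternates between drawing a mask (Section 3.2) and updating saliencies (Section 3.3).

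### 3.1 Problem Formulation and Approach

A prefix $h_t=(x,y_1,\dots,y_{t-1})$ consists of a random prompt and tokens from a finite vocabulary. A rollout is $\tau=(h_1,\dots,h_H)$. Our basic model is

$$Q_w(\cdot\mid h)=\operatorname{softmax}\Big(b(h)+\sum_{i=1}^d w_i\phi_i(h)\Big),\qquad P=Q_\theta .$$

Here $P$ is the dense model. The logit vectors $b(h)$ and $\phi_i(h)$ are arbitrary functions of the prefix, such as outputs of earlier layers. A vector $w$ is $K$-sparse if $\|w\|_0\le K$, and its nonzero entries are unrestricted.

The *saliency* of weight $i$ is $s_i=|\theta_i|\sup_h\|\phi_i(h)\|_\infty$. Let $\mathcal M_B$ be the set of dense models, with any prompt distribution, that satisfy $\sum_i s_i\le B$. Throughout, $B\ge1$ and

$$\varepsilon=B^2/K,\qquad \rho=\varepsilon+H\varepsilon^2 .$$

The letters $c,C$ denote positive absolute constants.

Write $\ell(Q,h)=D_{\rm KL}(P(\cdot\mid h)\,\|\,Q(\cdot\mid h))$. The on-policy loss and its capped version are

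$$J(Q)=\frac1H\sum_{t=1}^H\mathbb E_{\tau\sim Q}\,\ell(Q,h_t),\qquad J^\circ(Q)=\frac1H\sum_{t=1}^H\mathbb E_{\tau\sim Q}\min\{1,\ell(Q,h_t)\}.$$

Minimizing $J$ over sparse models is SCOUT's Equation (1). Its surrogates have the form $\mathbb E_{h\sim\mu}\ell(Q,h)$ with $\mu$ fixed. We prove lower bounds for $J^\circ\le J$, so they do not rest on rare large losses.

### 3.2 Mask Update

Given scores $a_i\ge0$ with $\sum_i a_i\le A$, draw $\xi_1,\dots,\xi_K$ independently with $\Pr(\xi_j=i)=a_i/A$. With the remaining probability, a draw is empty. Set

$$w_i=\frac{A\theta_i}{Ka_i}\,\#\{j:\xi_j=i\},\tag{1}$$

with $w_i=0$ if $a_i=0$. This vector is $K$-sparse and stays fixed during generation.

### 3.3 Saliency Update

The saliencies are unknown, since they involve every possible prefix. We estimate them by running maxima.

**Algorithm 1.** Initialize $a_i=B/d$ for all $i$. Repeat $N$ times:

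1. Draw $w$ from (1) with $A=2B$.
2. Generate one rollout from $Q_w$.
3. For every $i$, including pruned coordinates, set $a_i\leftarrow\max\{a_i,\ \max_t|\theta_i|\,\|\phi_i(h_t)\|_\infty\}$.

Return the model from a uniformly random round.

The scores increase by at most $B$ in total, so $\sum_i a_i\le 2B$ always holds.

## 4 ANALYSIS

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Theorem 4.1 (Optimal on-policy loss).**

*(a) If $\varepsilon\le1/32$, every $P\in\mathcal M_B$ has a $K$-sparse $w$ with $J(Q_w)\le12\varepsilon+32(H-1)\varepsilon^2$.*

*(b) For all $K,H\ge1$ and every even $d\ge2K$, there is a $P\in\mathcal M_B$ with $d$ weights and two tokens such that every $K$-sparse $w$ has $J^\circ(Q_w)\ge c\min\{1,\ \varepsilon+H\varepsilon^2\}$.*

*Proof Sketch.* For (a), sample by saliency. One draw moves the logits by $O(B/K)$, so a token carries $O(B^2/K^2)$ nats about that draw. A prefix therefore carries $O(H\varepsilon)$ nats about the mask. At a fixed prefix the loss is subexponential with scale $\varepsilon$, so each nat adds $O(\varepsilon)$ to its mean.

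For (b), the features are random signs during the first half of the rollout. Afterwards, each feature reports whether its signs correlated with the generated tokens. The contributions cancel exactly in the dense model. In any useful sparse model, they add up to a logit error of order $\varepsilon\sqrt H$, until the loss saturates. □

Part (b) already applies at 50% sparsity. Part (a) with $H=1$ shows that *every* fixed-distribution surrogate has optimum at most $12\varepsilon$. So when $\varepsilon\ll1\ll H\varepsilon$, the true optimum can far exceed all surrogate optima. In that case, no sparse model approximately minimizes the surrogate defined by its own rollouts.

**Theorem 4.2 (On-policy calibration attains the rate).** *Let $P\in\mathcal M_B$ and $\rho\le1/512$. With $N\ge K^2/\varepsilon^3$, Algorithm 1 satisfies $\mathbb EJ^\circ\le C\rho$. With $N\ge K^2(6Bd/\varepsilon)^3$, it satisfies $\mathbb EJ\le C\rho$.*

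*Proof Sketch.* The danger is that a retained weight meets an activation far above its estimated range. Such activations raise the scores, and the total increase is bounded, so in a typical round they affect a set of small sampling probability. The rollout knows too little about any one draw to single it out within so small a set. □

A *dense-trace algorithm* receives $\theta$ and $N$ independent rollouts of $P$, together with all feature values at their prefixes. It may use unlimited computation.

**Theorem 4.3 (Dense traces need a nearly linear budget).**

*(a) Let $B\ge2$, $K\ge B^2$ and $1\le N\le c\,e^{cH\varepsilon}$. For every dense-trace algorithm with $K$-sparse output, some $P\in\mathcal M_B$ with $d=2K$ forces $\mathbb EJ^\circ\ge c$.*

*(b) Algorithm 1, run on $N\ge K/\varepsilon$ dense rollouts in place of its own, satisfies $\mathbb EJ^\circ\le C\sqrt{H\varepsilon}$.*

For fixed $B\ge2$ and $K=CB^2\sqrt H$, polynomially many on-policy rollouts therefore suffice, while $e^{\Omega(\sqrt H)}$ dense traces are necessary.

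## 5 EXTENSIONS

### 5.1 Downstream retraining does not remove the barrier

A *$K$-feature student* selects a set $S$ of at most $K$ features. Its next-token law may be any function of the previous generated tokens and of $(\phi_i(h_r))_{i\in S,\,r\le t}$. This allows a retrained network of any size on top of the retained units.

**Theorem 5.1.** *If $d\ge2K$ and $K\le\sqrt H/128$, there is a $P\in\mathcal M_1$ with $d$ weights for which every $K$-feature student has $J^\circ\ge2^{-12}$.*

### 5.2 Pruning every layer

Embed a prefix as an array $u^0$ with entries in $[-1,1]$ and at most $T$ rows, one per position. Let $z^l=u^{l-1}W_l^\top$ and $u^l=F_l(z^l)$. The logits are the last row of $z^L$. All widths, including the vocabulary, are at most $D$, and each row of each $W_l$ has $\ell_1$ norm at most $B$.

For an array $z$, write $[z]_i=\max_t|z_{t,i}|$. We assume that $F_l$ maps arrays with entries in $[-B,B]$ to arrays with entries in $[-1,1]$, and that

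$$[F_l(z)-F_l(z')]\le\Gamma_l[z-z']$$

entrywise, for a nonnegative matrix $\Gamma_l$ with row sums at most $\Lambda$, where $\Lambda\ge1$. After rescaling, this covers Lipschitz activations, gating, residual connections and softmax attention. For attention, $\Lambda$ depends only on $B$ and the head dimension.

**Theorem 5.2.** *Suppose $\kappa:=L^2B^2(B\Lambda)^{2L-2}/k\le1$. Then every $W_l$ can be pruned and reweighted to at most $k$ nonzeros per row so that $J\le2\kappa\log(2LDT)+H\kappa^2$.*

At fixed depth and norms, $O(\sqrt H+\log(DT))$ weights per row thus suffice. The bound includes the errors that the pruned network writes into its own attention cache.

### 5.3 Arbitrary classes of compressed models

The next result needs no assumption on saliency or architecture.

**Theorem 5.3.** *Let $P$ be any model, and let $\mathcal S$ be a finite class of models whose logits are everywhere within $R$ of those of $P$ in sup norm. Suppose that for every fixed $\mu$, some $Q\in\mathcal S$ has $\mathbb E_\mu\ell(Q,h)\le\varepsilon_0$. Then for every $r$, the logit average of some $r$ members, with repetition allowed, has $J\le2\varepsilon_0+R^3H/r^2$.*

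The order $r\asymp\sqrt H$ is optimal. To see this, apply Theorem 4.1(b) with $B=1$ and $K=rK_0$, where $K_0$ is a large constant. Let $\mathcal S$ consist of all outcomes of (1) with $a=s$, $A=1$ and $K_0$ draws. Then $R\le2$ and $\varepsilon_0\le12/K_0$. Any average of $r$ members is $rK_0$-sparse, so its loss is at least $c\min\{1,H/(rK_0)^2\}$.

### 5.4 Generation length

**Corollary 5.4.** *For every $K$ and odd $n$, there is a $P\in\mathcal M_B$ with $d=2K$ and a stopping rule under which its expected length is $n+2$, with the following property. Every $K$-sparse model with capped loss at most $c$ on the first $n$ tokens has expected length at least*

$$n+c\exp\big(c\min\{B,\varepsilon\sqrt n\}\big).$$

For example, take $B=K^{1/4}$ and $n\asymp K^{3/2}$. Sparse models can match the first $n$ tokens with loss $O(K^{-1/2})$, yet all that do so generate $\exp(\Omega(n^{1/6}))$ tokens in expectation.

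## 6 DISCUSSION AND FUTURE WORK

On-policy calibration reduces the worst-case weight budget from nearly linear in the horizon to its square root, and the remaining cost is a limit of capacity. The analysis also suggests a weaker requirement than a trust region of radius $1/H$. The sparse model as a whole may be much farther than $1/H$ from the dense model in per-token KL. It is enough for it to consist of independent choices that each have an effect of that order.

Our results have three limits. The lower bounds use constructed models whose upstream features are fixed, so they do not cover retraining those features. The constant in Theorem 5.2 is exponential in depth. Finally, small per-token loss does not by itself guarantee a correct final answer. Whether trained models exhibit the $H\varepsilon^2$ term is an open empirical question.

## A UPPER BOUNDS

### A.1 Setup

We use two standard facts. First, the Donsker–Varadhan inequality gives, for jointly distributed $(\xi,h)$,

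$$\mathbb Ef(\xi,h)\le I(\xi;h)+\log\sup_{h'}\mathbb E_\xi e^{f(\xi,h')}.\tag{2}$$

Second, let $X$ be a centered function of independent variables, and suppose that changing the $j$th variable changes $X$ by at most $2c_j$. With $\sigma^2=\sum_jc_j^2$, the bounded-differences inequality gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Averaging over a Gaussian $\lambda$ yields

$$\mathbb E\,e^{X^2/(4\sigma^2)}\le\sqrt2.\tag{3}$$

Below, $\xi=(\xi_j)$ has independent, finite-valued coordinates and is independent of the prompt. Rollouts come from a model $Q_\xi$ unless stated otherwise.

### A.2 Lemmas

**Lemma A.1 (Softmax perturbations).** *Let $p=\operatorname{softmax}(z)$, $p'=\operatorname{softmax}(z+\delta)$ and $\tilde\delta=\delta-\mathbb E_p\delta$. Then:*

*(i) $D_{\rm KL}(p\|p')\le\min\{2\|\delta\|_\infty,\ \|\delta\|_\infty^2/2,\ \log\mathbb E_pe^{\tilde\delta^2}\}$.*

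*(ii) If $\|\delta\|_\infty\le1$, then $D_{\rm KL}(p\|p')\le\mathbb E_p\delta^2$.*

*(iii) $\sum_yp'(y)^2/p(y)\le e^{2\|\delta\|_\infty^2}$.*

*Proof.* We have $D_{\rm KL}(p\|p')=\log\mathbb E_pe^{\tilde\delta}$. The three bounds in (i) follow from $|\tilde\delta|\le2\|\delta\|_\infty$, Hoeffding's lemma, and $e^u\le u+e^{u^2}$. For (ii), the divergence is at most $\mathbb E_p[e^\delta-1-\delta]\le\mathbb E_p\delta^2$. The sum in (iii) equals $\mathbb E_pe^{2\tilde\delta}/(\mathbb E_pe^{\tilde\delta})^2$. The denominator is at least one, and Hoeffding's lemma bounds the numerator. □

**Lemma A.2 (Information in a prefix; after Feldman & Steinke, 2018).** *Let $Q_\xi^{-j}$ be any model that does not depend on $\xi_j$, and put*

$$I_j=\sum_{r<t}\mathbb E\,D_{\rm KL}\big(Q_\xi(\cdot\mid h_r)\,\|\,Q^{-j}_\xi(\cdot\mid h_r)\big).$$

*Then $I(\xi_j;h_t)\le I_j$ and $I(\xi;h_t)\le\sum_jI_j$.*

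*Proof.* By independence, both $I(\xi_j;h_t)$ and $I(\xi_j;h_t\mid\xi_{<j})$ are at most $I(\xi_j;h_t,\xi_{-j})=I(\xi_j;h_t\mid\xi_{-j})$. The last quantity is at most the expected divergence between the law of $h_t$ given $\xi$ and any law that depends only on $\xi_{-j}$. Choose the law induced by $Q^{-j}_\xi$. By the KL chain rule, this divergence is $I_j$. The chain rule for mutual information gives the second claim. □

**Lemma A.3 (On-policy transfer).** *Suppose that changing $\xi_j$ changes the logits $z_\xi(h)$ by at most $c_j$ in sup norm at every prefix, and that $\sigma^2=\sum_jc_j^2\le1/8$. Let $\beta(h)=\|\mathbb E_\xi z_\xi(h)-z_P(h)\|_\infty$, where $z_P$ denotes the dense logits. Then there is a function $\nu\ge0$ with*

$$\ell(Q_\xi,h)\le8\beta(h)^2+\nu(\xi,h),\qquad \mathbb E\,\nu(\xi,h_t)\le3\sigma^2+4(t-1)\sigma^4 .$$

*If $h$ is independent of $\xi$, then $\mathbb E\,\nu(\xi,h)\le3\sigma^2$.*

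*Proof.* Fix $h$ and write $p=P(\cdot\mid h)$. Let $\eta=z_\xi(h)-\mathbb E_\xi z_\xi(h)$ and $\tilde\eta=\eta-\mathbb E_p\eta$. Set $\nu=\log\mathbb E_pe^{2\tilde\eta^2}$. For $\delta=z_\xi(h)-z_P(h)$ we have $\tilde\delta^2\le2\tilde\eta^2+8\beta(h)^2$, so Lemma A.1(i) gives the first inequality.

Each coordinate of $\tilde\eta$ is centered in $\xi$ and has bounded differences $2c_j$. Since $1/(8\sigma^2)\ge1$, Jensen's inequality and (3) give

$$\mathbb E_\xi e^{\nu/(8\sigma^2)}\le\mathbb E_p\mathbb E_\xi e^{\tilde\eta^2/(4\sigma^2)}\le\sqrt2 .$$

By (2), $\mathbb E\nu(\xi,h)\le8\sigma^2\big(I(\xi;h)+\log\sqrt2\big)$ for any random prefix $h$. Define $Q^{-j}_\xi$ by fixing $\xi_j$ to a reference value. Lemmas A.1(i) and A.2 then give $I(\xi;h_t)\le(t-1)\sigma^2/2$. □

### A.3 Main Results

Write $\psi_i=\theta_i\phi_i$.

**Proof of Theorem 4.1(a).** Use (1) with $a=s$ and $A=B$. The logits are unbiased, and each draw contributes a vector of norm at most $B/K$. Lemma A.3 applies with $\beta=0$, $c_j=2B/K$ and $\sigma^2=4\varepsilon$. Averaging over $t$ gives $\mathbb EJ\le12\varepsilon+32(H-1)\varepsilon^2$, so some outcome satisfies this bound. □

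**Proof of Theorem 4.2.** Fix a round and condition on its initial scores $a$. Let $G$ be the increase of $\sum_ia_i$ in this round. Define

$$U(h)=\{i:\|\psi_i(h)\|_\infty>2a_i\},\qquad U_t=\bigcup_{r\le t}U(h_r),\qquad \pi(U)=\sum_{i\in U}\frac{a_i}{2B}.$$

If $i\in U(h_t)$, its score increases by at least $\|\psi_i(h_t)\|_\infty/2>a_i$. Hence

$$\pi(U_H)\le\frac G{2B},\qquad\sum_{i\in U(h_t)}\|\psi_i(h_t)\|_\infty\le\min\{B,2G\}.\tag{4}$$

*A clipped model.* Let $\bar Q_\xi$ be $Q_\xi$ with the draws in $U(h)$ omitted at each prefix $h$. Each remaining draw contributes at most $4B/K$. Lemma A.3 therefore applies to $\bar Q_\xi$ with $\sigma^2=64\varepsilon\le1/8$. By (4), its bias satisfies $\beta(h_t)^2\le2BG$.

Let $\mathcal E$ be the event that some $\xi_j$ lies in $U_H$. Outside $\mathcal E$, the laws of $(\xi,\tau)$ under $Q_\xi$ and $\bar Q_\xi$ coincide, and so do the losses. Since $\nu\ge0$,

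$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\frac1H\sum_t\ell(Q_\xi,h_t)\Big]\le16B\,\mathbb EG+C\rho.\tag{5}$$

*The probability of $\mathcal E$.* Fix $\gamma>0$. Let $V(\tau)$ be the last set among $\emptyset,U_1,\dots,U_H$ whose $\pi$-mass is at most $\gamma$. Let $\mathcal E'$ be the event that some $\xi_j$ lies in $V(\tau)$. Then $\mathcal E\subseteq\mathcal E'\cup\{\pi(U_H)>\gamma\}$.

The event $\mathcal E'$ is decided at the first $t$ for which $U_t$ contains a draw. All tokens of that $h_t$ were generated at prefixes where the two models agree. So $\mathcal E'$ has the same probability under $Q_\xi$ and $\bar Q_\xi$.

Let $\bar Q_\xi^{-j}$ omit draw $j$. Under this model, $\tau$ is independent of $\xi_j$, so $\Pr(\xi_j\in V(\tau))\le\gamma$. Applying Lemma A.1(iii) at each token, the likelihood ratio of $\bar Q_\xi$ to $\bar Q^{-j}_\xi$ has second moment at most

$$e^{32HB^2/K^2}\le e^{32\rho}\le2$$

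under $\bar Q^{-j}_\xi$. By Cauchy–Schwarz, $\Pr(\xi_j\in V(\tau))\le\sqrt{2\gamma}$ under $\bar Q_\xi$. A union bound, (4) and Markov's inequality now give

$$\Pr(\mathcal E)\le K\sqrt{2\gamma}+\frac{\mathbb EG}{2B\gamma}.$$

*Averaging over rounds.* The increases sum to at most $B$, so $\mathbb EG\le B/N$ in a random round. Taking $\gamma=(KN)^{-2/3}$ gives $\Pr(\mathcal E)\le2(K^2/N)^{1/3}$. The first term of (5) is at most $16B^2/N\le16\varepsilon$.

On $\mathcal E$, the capped loss is at most one. Since $a_i\ge B/d$, the sparse and dense logits always differ by at most $2Bd+B$, so the uncapped loss is at most $6Bd$. For the respective choices of $N$, the event $\mathcal E$ contributes at most $2\varepsilon$. □

**Proof of Theorem 4.3(b).** We may assume $\varepsilon\le1/512$, since $J^\circ\le1$. Keep the notation above and average over rounds. Dense rollouts are independent of $\xi$, so (4) gives $\Pr_P(\mathcal E)\le K/(2N)\le\varepsilon$. Lemma A.3 gives $\mathbb E_P\ell(\bar Q_\xi,h_t)\le C\varepsilon$. By the chain rule and Pinsker's inequality, the rollout laws of $P$ and $\bar Q_\xi$ have expected total variation distance at most $C\sqrt{H\varepsilon}$.

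Consider the function of $(\xi,\tau)$ that equals one on $\mathcal E$ and the average capped loss elsewhere. It takes values in $[0,1]$, and its mean under $P$ is at most $C\varepsilon$. Its means under $Q_\xi$ and $\bar Q_\xi$ are equal and are at least $\mathbb EJ^\circ$. The claim follows. □

**Proof of Theorem 5.2.** Replace each nonzero row $\omega$ by the average of $k$ independent draws, where a draw equals $\|\omega\|_1\operatorname{sign}(\omega_i)e_i$ with probability $|\omega_i|/\|\omega\|_1$. Call the resulting matrices $\hat W_l$. Their rows have $\ell_1$ norm at most $B$, also after one draw is deleted. Put $\Pi=(B\Lambda)^{L-1}$.

*Fixed prefixes.* Let $M$ be the largest absolute entry of $u^{l-1}(\hat W_l-W_l)^\top$ over all $l$, computed with the dense activations. The largest error $\Delta_l$ in $z^l$ satisfies $\Delta_l\le M+B\Lambda\Delta_{l-1}$, with $\Delta_0=0$. Hence $\Delta_L\le L\Pi M$, and $\ell\le L^2\Pi^2M^2/2$. Applying (3) to each of at most $LDT$ entries gives $\mathbb Ee^{kM^2/(4B^2)}\le2LDT$. By (2),

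$$\mathbb E\,\ell(Q_\xi,h_t)\le2\kappa\big(\log(2LDT)+I(\xi;h_t)\big).$$

*Information.* Deleting a draw from row $i$ of layer $l$ changes only column $i$ of $z^l$, and by at most $B/k$. It therefore changes logit $y$ by at most $(B/k)A_{yi}$, where

$$A=|\hat W_L|\,\Gamma_{L-1}\cdots|\hat W_{l+1}|\,\Gamma_l$$

and $A$ is the identity for $l=L$. The row sums of $A$ are at most $\Pi$, and $B\Pi/k\le1$. By Lemma A.1(ii), the one-token divergences of all draws in this layer sum to at most

$$k\,(B/k)^2\sum_yQ_\xi(y\mid h)\sum_iA_{yi}^2\le B^2\Pi^2/k .$$

Summing over layers, Lemma A.2 gives $I(\xi;h_t)\le(t-1)\kappa$. Average over $t$. □

**Proof of Theorem 5.3.** By the minimax theorem, some distribution $\pi$ on $\mathcal S$ satisfies $\mathbb E_{Q\sim\pi}\ell(Q,h)\le\varepsilon_0$ for all $h$. Draw $\xi_1,\dots,\xi_r$ independently from $\pi$ and average their logits. The loss is convex in the logits, so $\ell(Q_\xi,h)\le\frac1r\sum_j\ell(\xi_j,h)$.

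Replacing member $j$ by $P$ changes the logits by at most $R/r$. Lemma A.2 thus gives $I(\xi_j;h_t)\le HR^2/(2r^2)$. Since $0\le\ell(\xi_j,h)\le2R$ and $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{\ell(\xi_j,h)/(2R)}\le e^{\varepsilon_0/R}$ for each fixed $h$. By (2), $\mathbb E\ell(\xi_j,h_t)\le2\varepsilon_0+R^3H/r^2$. □

## B LOWER BOUNDS

### B.1 Setup

Use the tokens $\pm1$, with $b=0$, $\theta_i=B/d$ and $\phi_i=(f_i,-f_i)$. If all $|f_i|\le1$, then $P\in\mathcal M_B$. A model with *score* $u=\sum_iw_if_i(h)$ emits $y$ with probability proportional to $e^{yu}$, so its token has mean $\tanh u$. If the dense score is $u^*$, then

$$\ell=\log\cosh u-\log\cosh u^*-(u-u^*)\tanh u^* .$$

We use two consequences:

$$u^*=0\ \Rightarrow\ \ell\ge\tfrac13\min\{1,u^2\},\qquad u^*=1,\ u\le\tfrac12\ \Rightarrow\ \ell\ge\tfrac18\operatorname{sech}^2(1)>\tfrac1{20}.\tag{6}$$

Fix an integer $n$. The first two constructions use two equally likely types of prompt.

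- On an **anchor** prompt, every $f_i$ equals $1/B$ for $t\le n$ and zero afterwards. If $\|w\|_1\le B/2$, then by (6) each of the first $n$ positions has loss at least $1/20$.
- A **paired** prompt specifies a uniformly random partition of $\{1,\dots,d\}$ into ordered pairs $(i_k,i'_k)$. To *display* a vector $g\in[-1,1]^{d/2}$ means to set $f_{i_k}=g_k$ and $f_{i'_k}=-g_k$. The dense score is then zero. The sparse score is $\langle v,g\rangle$, where $v_k=w_{i_k}-w_{i'_k}$.

### B.2 Lemmas

**Lemma B.1 (Pruning breaks pairs).** *Let $w$ be $K$-sparse with $\|w\|_1>B/2$, and let $d\ge2K$. Then $v$ is $K$-sparse. With probability at least $1/3$ over the pairing, $\|v\|_1\ge B/8$, and hence $\|v\|_2^2\ge\varepsilon/64$.*

*Proof.* Each index in the support of $w$ is paired outside the support with probability at least $(d-K)/(d-1)\ge1/2$. So $\mathbb E\|v\|_1\ge\|w\|_1/2$. Since $\|v\|_1\le\|w\|_1$ always holds, $\Pr(\|v\|_1\ge\|w\|_1/4)\ge1/3$. At most $K$ pairs meet the support, so $\|v\|_2^2\ge\|v\|_1^2/K$. □

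For a uniform sign vector $\zeta$, we have $\mathbb E\langle v,\zeta\rangle^4\le3\|v\|_2^4$. The Paley–Zygmund inequality therefore gives

$$\Pr\big(|\langle v,\zeta\rangle|\ge\|v\|_2/2\big)\ge3/16.\tag{7}$$

**Lemma B.2 (Tokens reveal the error).** *Let $v$ be $K$-sparse with $\|v\|_2\le1/2$, and let $n$ be odd. Let $(\zeta_t,y_t)_{t\le n}$ be independent, where $\zeta_t$ is a uniform sign vector and $y_t\in\{\pm1\}$ has conditional mean $\tanh\langle v,\zeta_t\rangle$. Put $g_k=\operatorname{sign}\sum_ty_t\zeta_{t,k}$. Then*

$$\mathbb E\langle v,g\rangle\ge\tfrac18\min\{\|v\|_1,\ \sqrt n\,\|v\|_1^2/K\},\qquad\operatorname{Var}\langle v,g\rangle\le\|v\|_2^2 .$$

*Proof.* By flipping coordinates, assume $v\ge0$. Let $Y=\sum_{l\ne k}v_l\zeta_{t,l}$. Using the symmetry of $Y$ and $\operatorname{sech}^2u\ge1-u^2$,

$$m_k:=\mathbb E[y_t\zeta_{t,k}]=\mathbb E\tanh(v_k+Y)=\int_0^{v_k}\mathbb E\operatorname{sech}^2(u+Y)\,du\ge\tfrac34v_k .$$

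Let $M(m)$ be the expected majority of $n=2r+1$ independent signs with mean $m$. Its derivative is $n$ times the probability that $2r$ of the signs tie:

$$M'(m)=n\binom{2r}r4^{-r}(1-m^2)^r .$$

We have $\binom{2r}r4^{-r}\ge(2n)^{-1/2}$, and $(1-m^2)^r\ge1/2$ for $0\le m\le n^{-1/2}$. Since $M$ is increasing and $M(0)=0$, it follows that $M(m)\ge\frac13\min\{1,\sqrt n\,m\}$ for $m\ge0$. So $\mathbb Eg_k\ge\frac14\min\{1,\sqrt n\,v_k\}$. Cauchy–Schwarz over the support of $v$ gives

$$\mathbb E\langle v,g\rangle\ge\frac14\sum_k\frac{\sqrt n\,v_k^2}{1+\sqrt n\,v_k}\ge\frac14\cdot\frac{\sqrt n\,\|v\|_1^2}{K+\sqrt n\,\|v\|_1},$$

which implies the first claim.

For $k\ne l$, the signs $y_t\zeta_{t,k}$ and $y_t\zeta_{t,l}$ have a product of mean zero, so their covariance is $-m_km_l\le0$. With the other time steps fixed, $g_k$ and $g_l$ are nondecreasing affine functions of these two signs. Replacing the two signs by independent ones with the same marginals therefore cannot decrease $\mathbb E[g_kg_l]$. Doing so for each $t$ shows that $\operatorname{Cov}(g_k,g_l)\le0$, and the variance bound follows. □

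**Lemma B.3 (Fingerprinting identity; cf. Steinke & Ullman, 2015).** *Let $p$ be uniform on $[-1,1]$. Given $p$, let $\zeta$ be a vector of independent signs with mean $p$. For a real function $F$, let $\partial_iF$ be half the change in $F$ when $\zeta_i$ goes from $-1$ to $1$. Then*

$$2\,\mathbb E[pF(\zeta)]=\sum_i\mathbb E[F(\zeta)(\zeta_i-p)]=\sum_i\mathbb E[(1-p^2)\,\partial_iF(\zeta)].$$

*Proof.* Since $F$ is affine in $\zeta_i$, we have $\mathbb E[F(\zeta)(\zeta_i-p)\mid p]=(1-p^2)\,\mathbb E[\partial_iF\mid p]$. Also, $\sum_i\mathbb E[\partial_iF\mid p]$ is the derivative of $\mathbb E[F\mid p]$ in $p$. Integrate by parts. □

### B.3 Main Results

**Proof of Theorem 4.1(b).** Let $n$ be the largest odd integer at most $\max\{1,H/2\}$, so that $n\ge H/5$. A paired prompt also contains independent uniform sign vectors $\zeta_1,\dots,\zeta_n$. Display $\zeta_t$ at position $t\le n$. At all later positions, display the vector $g$ of Lemma B.2, which is a function of the prefix.

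If $\|w\|_1\le B/2$, the anchor prompts give $J^\circ\ge1/200$. Otherwise, condition on a paired prompt whose pairing satisfies the conclusion of Lemma B.1. Such prompts have total probability at least $1/6$. By (6) and (7), each of the first $n$ positions has expected capped loss at least

$$\tfrac1{64}\min\{1,\|v\|_2^2\}.\tag{8}$$

This gives $J^\circ\ge c\min\{1,\varepsilon\}$, which settles the case $H=1$.

For $H\ge2$, it remains to show that the conditional average loss is at least $c\min\{1,H\varepsilon^2\}$. If $\|v\|_2>1/2$, this follows from (8). Otherwise, Lemma B.2 gives

$$m:=\mathbb E\langle v,g\rangle\ge\tfrac1{512}\min\{B,\varepsilon\sqrt n\}.\tag{9}$$

If $m\le\|v\|_2$, then (8) is at least $\min\{1,m^2\}/64$. If $m>\|v\|_2$, the variance bound and Cantelli's inequality give $\Pr(\langle v,g\rangle\ge m/2)\ge1/5$. In that case, each of the last $H-n\ge H/2$ positions has expected capped loss at least $\min\{1,m^2\}/60$. Finally, (9), $B\ge1$ and $n\ge H/5$ imply $\min\{1,m^2\}\ge c\min\{1,H\varepsilon^2\}$. □

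**Proof of Corollary 5.4.** Use the same model with the given $n$, and stop at the first token $-1$ after position $n$. The dense score is zero after position $n$, so the dense expected length is $n+2$.

Suppose that the capped loss on the first $n$ tokens is at most $1/3072$. The anchor prompts force $\|w\|_1>B/2$. The bound (8) holds for every pairing, so it forces $\Pr(\|v\|_2>1/2)\le1/6$. By Lemma B.1, with probability at least $1/12$ the prompt is paired and (9) holds. Given the prompt and the first $n$ tokens, the remaining length is geometric with mean $1+e^{2\langle v,g\rangle}$. Jensen's inequality and (9) finish the proof. □

**Proof of Theorem 4.3(a).** Use the setup of Section B.1 with $B'=B-1$ in place of $B$, with $d=2K$ and $n=\lceil H/2\rceil$. A paired prompt contains one uniform sign vector $\zeta$, which is displayed at every position $t\le n$. Put $\alpha=\tanh\big(B'/(16\sqrt K)\big)$. Since $B'\ge B/2$ and $\varepsilon\le1$, we have $\alpha\ge c\sqrt\varepsilon$.

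Call a paired rollout *triggered* if $|\sum_{t\le n}y_t|\ge n\alpha/2$. After position $n$ all features vanish, except that $f_{i^*}=d/B'$ on triggered rollouts. The index $i^*$ is a fixed part of the model, and we choose it uniformly at random. The total saliency is at most $B'+1=B$.

Let $q=e^{-n\alpha^2/8}$. If the constant in the theorem is small enough, its hypothesis implies $Nq\le1/8$ and $H\ge2$. By Hoeffding's inequality, a dense rollout is triggered with probability at most $2q$. So with probability at least $3/4$, none of the $N$ traces is triggered. In that event the data are independent of $i^*$. The output therefore has $w_{i^*}=0$ with probability at least $3/8$.

Fix such a $w$. If $\|w\|_1\le B'/2$, the anchor prompts give constant loss. Otherwise, Lemma B.1 and (7) show that with probability at least $\frac12\cdot\frac13\cdot\frac3{16}$, the prompt is paired and $|\tanh\langle v,\zeta\rangle|\ge\alpha$. The sparse rollout is then triggered with probability at least $1-q\ge7/8$. On its last $H-n\ge H/3$ positions, the dense score is one and the sparse score is zero. By (6), $J^\circ\ge c$. Averaging over $i^*$ yields a fixed hard model. □

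**Proof of Theorem 5.1.** Take $\theta_i=1/d$. The prompt contains independent pairs $(p_t,\zeta_t)_{t\le H}$ distributed as in Lemma B.3, with $\zeta_t\in\{\pm1\}^d$. Each feature has a counter $Z_i$, initially zero, and all features start active. Let $A_t$ be the active set at position $t$, and set

$$f_i(h_t)=\zeta_{t,i}\mathbf 1\{i\in A_t\}.$$

After token $y_t$, each active counter increases by $y_t(\zeta_{t,i}-p_t)$. A feature becomes permanently inactive once $Z_i\ge2\sqrt H$. This defines a model in $\mathcal M_1$.

Fix a student with feature set $S$, and consider its rollouts. Let $m_t$ and $m_t^*$ be the student's and the dense model's token means at $h_t$.

*The student.* Given all earlier rounds, $m_t$ is a function of $(\zeta_{t,i})_{i\in S\cap A_t}$. Apply Lemma B.3 and sum over $t$. Counters never exceed $2\sqrt H+2$, so their final values satisfy

$$2\sum_t\mathbb E[p_tm_t]=\sum_{i\in S}\mathbb EZ_i\le4K\sqrt H .$$

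Thus $\frac1H\sum_t\mathbb E[p_tm_t]\le2K/\sqrt H\le1/64$.

*The dense model.* For $i\notin S$, the sign $\zeta_{t,i}$ is independent of $y_t$ given $p_t$ and the earlier rounds. So $Z_i$ is a martingale whose increments have variance at most one. By Kolmogorov's inequality, feature $i$ is ever deactivated with probability at most $1/4$. Hence $\mathbb E|A_t|\ge\frac34(d-K)\ge3d/8$.

Now $m_t^*=\tanh\big(\frac1d\sum_{i\in A_t}\zeta_{t,i}\big)$, so $\partial_im_t^*\ge\operatorname{sech}^2(1)/d\ge2/(5d)$ for $i\in A_t$. Lemma B.3 and $\mathbb E(1-p_t^2)=2/3$ give

$$\mathbb E[p_tm_t^*]\ge\frac{2}{15d}\,\mathbb E|A_t|\ge\frac3{64}.$$

*Conclusion.* Since $|p_t|\le1$, the two estimates imply $\frac1H\sum_t\mathbb E|m_t^*-m_t|\ge1/32$. Pinsker's inequality and $|m^*_t-m_t|\le2$ give $\min\{1,\ell\}\ge(m_t^*-m_t)^2/4$. By Jensen's inequality, $J^\circ\ge2^{-12}$. □
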